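# Locating and Orienting Several Polygonal Facilities in the Presence of Barriers to Rectilinear Travel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the simultaneous placement of $p$ finite-size facilities, each of which may be translated and rotated and each of which obstructs rectilinear travel. Facilities and barriers are simple polygons, not necessarily convex. There are $n$ vertices and users in all, and the data are rational, of total length $L$. We show that an exact optimum for the minisum objective, the minimax objective, or any ordered median objective with nonnegative weights can be found in time $2^{O(p\log^2(p+1))}n^{O(p)}L^{O(1)}$. The problem is therefore polynomial for every fixed $p$. Unless the Exponential Time Hypothesis fails, the exponent of $n$ cannot be reduced to $o(p)$. The algorithm rests on a theorem about shortest paths. If $p$ disjoint polygons move among fixed polygonal barriers, and their vertices depend affinely on $q$ parameters, then $2^{O(q\log^2(p+1))}n^{O(q)}$ systems of routes supply all shortest rectilinear paths between vertices in all configurations. For $q=1$ the dependence on $p$ is best possible, up to the constant in the exponent.

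**Keywords:** Multifacility Location, Facility Layout, Barriers to Travel, Parametric Shortest Paths.

## 1 Introduction

Savaş, Batta and Nagi (2002) introduce the problem of placing a facility that is large enough to obstruct travel. They describe candidates for the optimum when either the orientation or the server location is given, and they propose a heuristic when both are free. Their point of departure is the model of Larson and Sadiq (1983), which has $p$ facilities but treats them as points. A planner often needs both features. Suppose, for example, that several machining cells are added to a plant. Two cells may together force a detour that neither forces alone, and turning one cell changes both the room and the routes left for the others. The cells must therefore be located and oriented jointly.

For point facilities, Larson and Li (1981) reduce rectilinear travel among barriers to travel on a network. Larson and Sadiq (1983) and Batta, Ghose and Palekar (1989) derive finite candidate sets for the $p$-median problem. For finite-size facilities, Sarkar, Batta and Nagi (2007) treat the minimax objective for one facility of known orientation. The work closest to ours is that of Date and Nagi (2024a, 2024b), who give candidate sets and exact and heuristic procedures for several rectangular facilities among rectangular barriers, under the minisum objective. We know of no published exact polynomial algorithm for two freely rotating polygonal facilities, or for one such facility under the minimax objective.

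The difficulty lies in the number of shortest paths. Even if no two vertices change their order or their mutual visibility, the length of a route varies with the placement, and there are exponentially many routes. This is a parametric shortest path problem. With one parameter, a shortest path length has at most $n^{O(\log n)}$ linear pieces (Gusfield 1980). Carstensen (1983) shows that this bound is attained, and Gajjar and Radhakrishnan (2019) show that it is attained in planar networks. For several parameters, the bounds of Gajjar and Radhakrishnan and of Barth, Funke and Proissl (2022) are also quasi-polynomial. A polynomial bound thus cannot follow from planarity alone.

In this paper we show that the quasi-polynomial growth depends on the number of moving polygons and not on their number of vertices (Theorem 1). This gives an exact placement algorithm for polygonal facilities and barriers (Theorem 2). We define the problem in §2. Sections 3.1 and 3.2 collect our tools and state Theorem 1, which is proved in §3.3–§3.5. Section 3.6 gives the algorithm, and §3.7 gives the lower bounds.

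## 2 Problem Definition

An axis-parallel rectangular ***floor*** contains ***barriers***, which are simple polygons with disjoint interiors. It also contains a finite set $D$ of ***users***, none interior to a barrier. There are $p$ new ***facilities***. Each is a simple polygon with a ***server*** on its boundary, and we count the server as a polygon vertex. A placement is

$$\ell=([X_1,\alpha_1],\ldots,[X_p,\alpha_p]),$$

where $X_k$ is the location of server $k$ and $\alpha_k$ is the orientation of facility $k$. It is *feasible* if the facilities lie on the floor, all polygons have disjoint interiors, and no user is interior to a facility.

The vertices of facilities are *moving vertices*. Users and barrier vertices are *fixed vertices*, and coincident fixed vertices are identified. Let $n$ be the total number of vertices. All data are rational, with total encoding length $L$.

A polygonal path is *free* if it avoids the interior of every polygon. As in [20], travel along boundaries is allowed, even where two polygons touch. Length is measured in the rectilinear norm, and $d(u,v)$ is the least length of a free path from $u$ to $v$ in the current layout. A *staircase* is a free path that is monotone in both coordinates.

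The costs of a placement are

$$u_i\min_k d(i,X_k)\quad(i\in D),\qquad w_{ij}\,d(i,j)\quad(i,j\in D\cup\{X_1,\ldots,X_p\}),$$

with given weights $u_i,w_{ij}\ge0$. They cover service from the nearest facility and all user-user, user-server and server-server interaction. Sort the costs as $z_1\ge z_2\ge\cdots$. For given $\lambda_r\ge0$, the ordered median objective [18] is

$$f(\ell)=\sum_r\lambda_r z_r .$$

The choice $\lambda=(1,\ldots,1)$ gives the minisum objective, and $\lambda=(1,0,\ldots,0)$ gives the minimax objective. The ***$p$-facility placement problem*** is to minimize $f$ over the feasible placements. The general problem of [20], for polygons, is the minisum case with $p=1$.

Three complications arise.

- The facilities interact through both feasibility and travel, so they cannot be treated one at a time.
- The usual concavity argument is unavailable. Rotation is nonlinear, and a maximum of concave functions need not be concave.
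- A shortest path may return to a nonconvex facility many times, passing around barriers between its visits.

## 3 Determining an Optimal Placement

### 3.1 Preliminaries

It is convenient to allow more than rigid motion. In a *$q$-parameter family*, the barriers and users are fixed and each moving vertex is a rational affine function of $\theta\in\mathbb R^q$. We call $\theta$ *separated* if the $p$ facilities are simple polygons which, as closed regions, are disjoint from one another, from the barriers and from the users. Barriers may still touch each other. Until §3.6, all layouts are separated.

A *link* is a free segment that joins two vertices and contains no other vertex. Two distinct links can meet only at a common end or at a transversal *crossing*. A crossing has a free neighborhood, since a polygon edge through it would be crossed by one of the two links.

We use three standard results. The first is the taut string property (cf. [15]).

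**Result 1:** Let $S$ be a closed polygonal set, possibly slit along segments or split at points. For any norm, two points that are connected in $S$ are joined by a simple shortest path that bends only where $S$ is not locally convex. In particular, any two vertices are joined by a simple shortest path of links.

**Result 2:** (a) A shortest rectilinear path between vertices is a succession of staircases, joined at the vertices that it meets. (b) Suppose that two links cross at $y$, and that $u$ is an end of one and $v$ an end of the other. Then the path $u\,y\,v$ can be replaced, with no increase in length, by at most three staircases of links.

For (a), a reversal of either coordinate away from the vertices could be cut off by a nearby axis-parallel segment. For (b), take the convex hull of the vertices in the triangle $uyv$ and follow its side facing $y$. This chain is free and turns through less than $\pi$.

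**Result 3** (Basu, Pollack and Roy [2], Chapters 13 and 14)**:** Consider $s$ polynomials of degree at most two in $q$ variables, each of encoding length at most $L$. They realize $(2s)^{O(q)}$ sign vectors. These can be listed, with a sample point for each, in time $(2s)^{O(q)}L^{O(1)}$. Within the same bound one can find the sign of a further such polynomial at a sample point. One can also compute, within this bound, the infimum of an affine function on the set with a given sign vector, and a minimizer if one exists. The numbers returned are algebraic of degree $2^{O(q)}$.

A *circuit* is a sequence of gates. Each gate is either an input, which is an affine function of $\theta$, or the sum, difference or minimum of two earlier gates. Inputs have depth zero, and any other gate has depth one more than its deeper argument. The *state* of a minimum gate records whether its first argument is at most its second.

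Bounds on the number of linear pieces of such functions usually involve the width of every layer; see Goujon, Etemadi and Unser (2022). We need a bound in which the size enters only once. Its proof uses the familiar lexicographic consequence of Helly's theorem ([17], §8.1).

**Lemma 1** *In a circuit with $s$ gates and depth $t$, the states divide $\mathbb R^q$ into at most $(s+1)^q8^{qt}$ classes. Each class is convex, and every gate is affine on it. The full-dimensional classes can be listed in time equal to this bound times a polynomial in the encoding length.*

**Proof:** For a set $S$ of gates, let $\Pi(S)$ be the partition by the states of all minimum gates that belong to $S$ or feed into it, directly or indirectly. Taking these gates in order shows that each class is defined by linear inequalities and that the gates are affine on it. We claim that

$$|\Pi(S)|\le\sum_{T\subseteq S,\ |T|\le q}|\Pi(T)|. \tag{1}$$

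We may assume that $S$ is not empty. Choose one point in each class of $\Pi(S)$. For such a class $Q$ and a gate $g\in S$, take the class of $\Pi(\{g\})$ that contains $Q$, and let $C_g$ be the convex hull of the chosen points in it. The set $\bigcap_{g\in S}C_g$ is nonempty, compact and contained in $Q$. Let $v$ be its lexicographically least point.

The points lexicographically smaller than $v$ form a convex set that misses $\bigcap_g C_g$. By Helly's theorem, it misses $\bigcap_{g\in T}C_g$ for some $T$ with $|T|\le q$. Hence $v$ is the least point of this larger intersection. The set $T$ and the class of $\Pi(T)$ containing $Q$ therefore determine $v$, and so determine $Q$. This proves (1).

Let $N_t$ be the largest value of $|\Pi(S)|$ over sets of at most $q$ gates of depth at most $t$. Such a set has at most $2q$ arguments. By (1), their partition has at most $4^qN_{t-1}$ classes, and the states of the gates in $S$ split each class into at most $2^q$ parts. Since $N_0=1$, we get $N_t\le8^{qt}$. Applying (1) to the set of all gates gives the bound.

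To list the classes, process the gates in order. Split each current class by the next comparison, and discard parts with empty interior by linear programming. The number of current classes never exceeds the bound. □

### 3.2 The Approach

A *route system* assigns to each pair of vertices a sequence of vertices leading from one to the other. In a given layout, each sequence is drawn with straight segments. The system is *free* if all these paths are free, and *shortest* if they are all shortest free paths.

**Theorem 1** *For every $q$-parameter family with $p$ facilities and $n$ vertices, there is a list of*

$$2^{O(q\log^2(p+1))}\,n^{O(q)}$$

*route systems that contains a shortest one for every separated $\theta$. The list can be computed in time equal to this bound times $L^{O(1)}$.*

We divide the parameter space until all distances are affine. A *chamber* is a nonempty open set defined by $n^{O(1)}$ strict inequalities of degree at most two. We keep a sample point in each chamber and refine chambers in two ways.

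- We may split by the signs of $n^{O(1)}$ further nonzero polynomials of degree at most two. By Result 3 this gives $n^{O(q)}$ chambers. In particular, we can fix the order of polynomially many affine functions.
- We may split by the states of a circuit of polynomial size and depth $t$. By Lemma 1 this gives $n^{O(q)}8^{qt}$ chambers.

In both cases the new chambers have dense union in the old one. They can be found in time equal to the stated bound times $L^{O(1)}$. We will refine only a constant number of times.

First split $\mathbb R^q$ by all coordinate differences of two vertices and all orientation determinants of three vertices, omitting those that vanish identically. These signs determine whether $\theta$ is separated, and we keep only the chambers where it is. The signs also determine the links, their cyclic order at each vertex, which links cross, and the order in which a link crosses a set of mutually noncrossing links. On a chamber, each link has affine length, and the staircases of links are always the same.

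The rest of the proof has three steps. We cut the plane open to a disc with all moving vertices on its boundary. We compute distances in the disc by a circuit of depth $O(\log n)$. Finally, we show that routes which cross the cuts in a complicated way can be sent through a set of only $p^{O(1)}$ vertices.

### 3.3 Cutting the Plane Open

Cutting along shortest paths is a standard device in planar algorithms; see, e.g., Erickson and Har-Peled (2004). Here the same cuts must remain shortest throughout a chamber.

**Lemma 2** *A chamber can be refined into $n^{O(q)}$ chambers, on each of which the following holds. There are $p-1$ simple paths of links, called* cuts, *that are shortest paths throughout the chamber and have only fixed inner vertices. Starting from one facility, each cut attaches a new facility, and it meets the earlier facilities and cuts only at its first vertex.*

**Proof:** Call a path of links *direct* if its inner vertices are fixed. A shortest direct path with given first and last links has affine length, because its middle part has constant length. Refine so as to fix the order of these polynomially many functions.

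At the sample point, define the norm $\|z\|_*=\sum_{a,b}|\det(a+b,z)|$, where $a$ and $b$ range over the directed links. For now measure length by $\|z\|_1+\eta\|z\|_*$, with $\eta>0$ so small that the second term only breaks ties between paths of links. A path that turns from one link onto another at a crossing can be strictly shortened in this norm. Indeed, if the two directions are $a$ and $b$, then $\det(a+b,a)$ and $\det(a+b,b)$ have opposite signs.

Apply Prim's rule: repeatedly choose a shortest path of links from a vertex of an attached facility to a vertex of an unattached one. Each chosen path is simple and direct. By the refinement, it has least rectilinear length among the direct paths from attached to unattached facilities throughout the chamber. Every path of links between its ends contains such a direct path. It is therefore a shortest rectilinear path throughout the chamber.

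Suppose that a chosen path from $u$ to $v$ and a later one from $w$ to $x$ have a crossing. Let $U,V,W,X$ be the lengths, in the perturbed norm, from the crossing to the four ends. When the later path was chosen, both $u$ and $v$ were attached. Thus $W+X<U+X$ and $W+X<V+X$, so $W<\min(U,V)$. When the earlier path was chosen, either $w$ was attached and $U+V<W+V$, or it was not and $U+V<U+W$. Both are impossible.

The chosen paths thus meet only in vertices and whole links. Let each cut be the part of a chosen path from its last vertex on the earlier facilities and cuts. □

The union of the facilities and cuts is connected and has no holes. Its complement on the sphere is an open disc. Adding the boundary walk gives a closed disc $\Delta$, on whose boundary each facility edge occurs once and each link of a cut occurs twice.

The occurrences of vertices on this boundary are the *corners* of $\Delta$. There are $O(n)$ of them, and all vertices interior to $\Delta$ are fixed. The links of $\Delta$ are those that cross no cut. Write $d_\Delta$ for the distance along free paths in $\Delta$.

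### 3.4 Distances within the Disc

A *chord* is a path of links in $\Delta$ that joins two corners, has no inner corner, and visits no inner vertex twice. Its links may cross one another. A boundary edge is a chord, and any other chord meets the boundary only at its ends.

Let $c(i,j)$ be the least length of a chord between corners $i$ and $j$, or $\infty$ if there is none. Choosing the first and last links shows that a finite $c(i,j)$ is a minimum of polynomially many affine functions. It therefore has a circuit of depth $O(\log n)$.

A shortest path may consist of many chords. Combining them by repeated squaring would need depth of order $\log^2n$, which is too much. We instead use a greedy rule of the kind introduced by Edmonds (1970), applied in a balanced order.

#### 3.4.1 The greedy rule

Orient the boundary. Fix an arc from a corner $a$ to a different corner $b$, and number its corners increasingly. Let $[i,j]$ be the set of boundary edges from $i$ to $j$. For edge weights $\omega$, which may be negative, let $\omega[i,j]$ be their sum over $[i,j]$.

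Let numbers $h(i,j)\in\mathbb R\cup\{\infty\}$ be given for $i<j$, finite when $j=i+1$. Halve the sequence of corners recursively into *blocks*. Consider a block with halves $B_1,B_2$, joined by the edge $e$. After all edges inside the two halves have been weighted, set

$$\omega_e=\min_{i\in B_1,\ j\in B_2}\bigl\{h(i,j)-\omega([i,j]\setminus\{e\})\bigr\}.$$

Each pair $i<j$ is split by exactly one block. Hence:

(G1) $\omega[i,j]\le h(i,j)$ for all $i<j$.

(G2) Every edge lies in some $[i,j]$ with $\omega[i,j]=h(i,j)$.

We call $\omega[a,b]$ the *greedy value* of $h$ on the arc.

**Lemma 3** *The greedy value is computed from the finite numbers $h(i,j)$ by a circuit of polynomial size and depth $O(\log n)$.*

**Proof:** Let $S(B)$ be the weight of the edges inside a block $B$. For a block $B$ preceding a block $B'$, put

$$M(B,B')=\min_{i\in B,\ j\in B'}\bigl\{h(i,j)-\omega[i,\max B]-\omega[\min B',j]\bigr\}.$$

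For single corners, $S=0$ and $M=h$. For a block with halves $B_1,B_2$,

$$S(B)=S(B_1)+S(B_2)+M(B_1,B_2).$$

With $\sigma=S(B)-S(B_1)$ and $\sigma'=S(B')-S(B_2')$, we also have

$$M(B,B')=\min\{M(B_2,B_1'),\ M(B_1,B_1')-\sigma,\ M(B_2,B_2')-\sigma',\ M(B_1,B_2')-\sigma-\sigma'\}.$$

If one block is a single corner, only the other is split. Infinite terms are omitted. There are $O(n^2)$ pairs of blocks, and each level of halving adds constant depth. □

#### 3.4.2 Two applications of the rule

We first apply the rule to $c$. Its value need not be a distance, because exchanging the tails of two crossing chords and pulling them taut can create contacts anywhere on the boundary. We show that the value is nevertheless at least $d_\Delta(a,b)$.

Fix $\theta$ in the chamber. The links divide $\Delta$ into *cells*, among which are the barrier interiors. Attach one further cell to the outside of each boundary edge. A *region* $A$ is a set of cells. Its *trace* is the set of boundary edges whose outside cells belong to $A$. Its *border* consists of the parts of links that separate a cell in $A$ from a cell not in $A$, and $\pi(A)$ is the length of the border. Since $\pi$ is the cut function of an undirected graph,

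$$\pi(A\cup A')+\pi(A\cap A')\le\pi(A)+\pi(A'), \tag{2}$$

$$\pi(A\setminus A')+\pi(A'\setminus A)\le\pi(A)+\pi(A'). \tag{3}$$

If the trace is $[j,k]$, then the border has odd degree exactly at $j$ and $k$. It therefore contains a free path between them.

A region is *tame* if, at each crossing, it either contains all the surrounding cells or has only maximal sectors of angle at most $180^\circ$. A chord with ends $i<j$ has a *pocket*, the unique region with trace $[i,j]$ whose border is the chord. It is obtained by coloring the cells according to parity. A pocket is tame, and its closure contains no corners other than $i,\ldots,j$. For a simple chord, the pocket and its complement are the two sides of the chord, and each is connected through adjacent cells.

**Lemma 4** *Let $\omega$ be the greedy weights of $c$ on an arc. Let $A$ be a tame region with trace $[j,k]$ in that arc, $j<k$, whose closure contains no corners other than $j,\ldots,k$. Then the closure of $A$ contains a simple path of length at most $\pi(A)$, made of chords whose intervals partition $[j,k]$. Consequently $\omega[j,k]\le\pi(A)$.*

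**Proof:** Take the part of the closure of $A$ that lies in $\Delta$, remove the barrier interiors, and separate distinct sectors of $A$ at each crossing. The resulting set is locally convex except at vertices. The border of $A$ lies in it and still has odd degree only at $j$ and $k$.

Result 1 gives a path of links from $j$ to $k$ of length at most $\pi(A)$. This path is also simple in $\Delta$, since two distinct sectors at a crossing cannot both have angle $180^\circ$. A simple path from $j$ to $k$ in a disc meets the corners of $[j,k]$ in increasing order. Break it at these corners and add the inequalities (G1). □

**Lemma 5** *The greedy value of $c$ on the arc from $a$ to $b$ is at least $d_\Delta(a,b)$. It is at most the length of any simple path of links from $a$ to $b$ whose corners all lie on that arc.*

**Proof:** The upper bound follows by adding (G1) along the path.

For the lower bound, call a chord with ends $i<j$ *tight* if its length is $\omega[i,j]$. Whenever $\omega[j,k]=\pi(A)$ in Lemma 4, all the chords found there are tight. Apply this to the pockets of the chords supplied by (G2). It follows that $[a,b]$ is covered by the intervals of tight simple chords.

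Choose such a cover for which the sum of the numbers of cells in the pockets is least. No interval is redundant. We can therefore order the intervals as $I_1,\ldots,I_r$ so that only consecutive ones share edges. Let $A_1,\ldots,A_r$ be the pockets.

We claim that $A_s\cap A_t=\emptyset$ whenever $I_s\cap I_t=\emptyset$. Near a crossing, each side of a simple chord is empty, a half-disc or a full disc. Intersections and differences of two of the pockets are therefore tame. Lemma 4 applies to $A_s\setminus A_t$ and $A_t\setminus A_s$, whose traces are $I_s$ and $I_t$. With (3), it gives

$$\omega(I_s)+\omega(I_t)\le\pi(A_s\setminus A_t)+\pi(A_t\setminus A_s)\le\pi(A_s)+\pi(A_t)=\omega(I_s)+\omega(I_t).$$

Thus the path that Lemma 4 finds for $A_s\setminus A_t$ consists of tight simple chords covering $I_s$. Their pockets are disjoint, because the path is simple.

This path separates no two adjacent cells of $A_t$, and no two adjacent cells outside $A_s$. Each of these two regions is connected and contains the outside cell of an edge not in $I_s$. The new pockets therefore avoid both regions and lie in $A_s\setminus A_t$. If $A_s\cap A_t$ were nonempty, replacing chord $s$ by the new chords would give a smaller cover. This proves the claim.

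Put $U_t=A_1\cup\cdots\cup A_t$. By the claim, $U_{t-1}\cap A_t=A_{t-1}\cap A_t$. If $I_{t-1}\cap I_t$ is empty, so is this region. Otherwise Lemma 4 applies to it. In either case (2) gives

$$\pi(U_t)\le\pi(U_{t-1})+\omega(I_t)-\omega(I_{t-1}\cap I_t).$$

Summing yields $\pi(U_r)\le\omega[a,b]$. The border of $U_r$ contains a free path from $a$ to $b$. □

A second application of the rule gives the distance exactly. For corners $i\ne j$, let $h(i,j)$ be the greedy value of $c$ on the *complementary* arc, which runs from $j$ onward to $i$.

**Lemma 6** *The greedy value of $h$ on the arc from $a$ to $b$ equals $d_\Delta(a,b)$. Hence, on a chamber of Lemma 2, one circuit of polynomial size and depth $O(\log n)$ computes $d_\Delta$ for all pairs of corners.*

**Proof:** Let $\omega$ be the greedy weights of $h$. For $j<k$, take a simple shortest path of links in $\Delta$ from $j$ to $k$. Break it at the corners among $j,\ldots,k$, which it meets in increasing order. A part from $u$ to $v$ meets no corner strictly between $u$ and $v$, so all its corners lie on the complementary arc. By Lemma 5 and (G1), its length is at least $h(u,v)\ge\omega[u,v]$. Therefore

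$$\omega[j,k]\le d_\Delta(j,k). \tag{4}$$

Lemma 5 also gives $h\ge d_\Delta$. By (G2), the intervals with equality in (4) cover $[a,b]$.

Suppose that $[i,k]$ and $[j,l]$ are two such intervals, with $i<j\le k<l$. Shortest paths from $i$ to $k$ and from $j$ to $l$ must meet. Exchanging their tails gives the Monge inequality for boundary distances (cf. [11]), and so

$$\omega[i,l]=d_\Delta(i,k)+d_\Delta(j,l)-\omega[j,k]\ge d_\Delta(i,k)+d_\Delta(j,l)-d_\Delta(j,k)\ge d_\Delta(i,l).$$

Equality in (4) thus passes to the union of the two intervals, and eventually to $[a,b]$.

For the circuit, compose the circuits for $c$ with two layers of circuits from Lemma 3. The set of pairs with $c(i,j)=\infty$ is constant on the chamber. □

Refine each chamber by this circuit. There are still $n^{O(q)}$ chambers, and on each of them $d_\Delta$ is affine for every pair of corners.

### 3.5 Paths That Cross the Cuts

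A *hop* is a path of links of one of two kinds: the image of a path in $\Delta$, or a succession of staircases joined at fixed vertices. Every link is a hop, and so is every part of a hop between two vertices. Let $\delta_k(u,v)$ be the least length of a succession of at most $k$ hops from $u$ to $v$.

The function $\delta_1$ is a minimum of polynomially many affine functions. For a hop of the first kind, choose its first and last corners and the links by which it reaches the former and leaves the latter; a hop with no corner has constant length. For a hop of the second kind, choose its first and last junctions, if it has any. We may therefore refine once more so that $\delta_1,\ldots,\delta_{36}$ are affine on each chamber.

For each pair of vertices, fix a *standard hop* of length $\delta_1$ at the sample point. Its length minus $\delta_1$ is affine, is nonnegative on an open set, and vanishes at a point of that set. The hop therefore has length $\delta_1$ throughout the chamber.

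**Lemma 7** *For each chamber one can compute a set $Z$ of $O(p^6)$ vertices with the following property. For every $\theta$ in the chamber and all vertices $u,v$, either $d(u,v)=\delta_9(u,v)$, or some shortest path from $u$ to $v$ has an inner point in $Z$.*

**Proof:** Let $Z_0$ be the set of ends of cuts. The corners located at points of $Z_0$ divide the boundary of $\Delta$ into $O(p)$ arcs, which we call *sides*. Each side runs along one cut or one facility.

We divide any walk of links into *pieces* as follows. Follow the walk until it is first on a cut, and select that cut, breaking ties by index. Skip to the last time at which the walk is on the selected cut. Continue until it is on a cut not yet selected, and repeat. The pieces are the parts not skipped; some may be single points. The interior of a piece avoids all cuts, so a piece of positive length lifts uniquely to $\Delta$. Call a piece *active* if its interior contains a moving vertex.

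A *test walk* is a succession of ten standard hops such that

1. its length equals the value of $\delta_{36}$ for its ends;
2. none of its inner vertices is in $Z_0$;
3. it has at least five active pieces.

The second active piece of a test walk starts on one cut and ends on another, at points not in $Z_0$. Its start, its end and its first inner moving vertex therefore lie in the interiors of three different sides. The same holds for the fourth active piece. These two ordered triples of sides form the *signature* of the walk. Its *anchor* is the first inner moving vertex of the third active piece.

There are polynomially many test walks, and they and their signatures are the same throughout the chamber. Choose one representative for each signature that occurs. Let $Z$ consist of $Z_0$ and the anchors of the representatives. Then $|Z|=O(p^6)$.

Suppose that both alternatives of the lemma fail for some $\theta,u,v$. Take a shortest path from $u$ to $v$ with the fewest hops, and make all its hops standard. It has at least ten hops. Let $P$ consist of the first ten, and let it end at $t$. Then $P$ is shortest, $\delta_9(u,t)>d(u,t)$, and no shortest path from $u$ to $t$ has an inner point in $Z$.

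We first show that $P$ is a test walk. Conditions 1 and 2 are immediate. Replace each skipped part of $P$ by the corresponding part of its cut. Since cuts are shortest paths, the new path is shortest, and so it has no inner point in $Z_0$. All moving vertices on cuts belong to $Z_0$. Hence all inner moving vertices of the new path lie inside active pieces.

Within an active piece, the part from the first inner moving vertex to the last is a hop of the first kind. The remaining parts of the path have no inner moving vertices. By Results 2(a) and 1, each can be replaced by a hop of the second kind of equal length. With at most four active pieces, this would give a shortest path of at most nine hops. Thus condition 3 holds.

Let $P'$ be the representative with the signature of $P$, and let $z$ be its anchor. Two connected polygonal subsets of a disc that both meet the same three disjoint boundary arcs must intersect. Otherwise the two sets, a point outside the disc, and the three arcs would give a planar $K_{3,3}$. Hence the second active pieces of $P$ and $P'$ share a point $y$, and their fourth active pieces share a point $y'$.

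Replace the part of $P'$ from $y$ to $y'$ by the part of $P$ from $y$ to $y'$. The inserted part contains a vertex, since it contains the third active piece of $P$. The new walk consists of at most thirty hops and at most two junctions inside links. A junction at a crossing is removed by Result 2(b), at the cost of three more hops. A junction inside a common link either traverses that link or can be deleted. So the new walk has length at least the value of $\delta_{36}$ for the ends of $P'$, which is the length of $P'$.

It follows that the part of $P'$ from $y$ to $y'$ is no longer than that of $P$. Inserting it into $P$ gives a shortest path from $u$ to $t$ with the inner point $z\in Z$. This is a contradiction. □

**Proof of Theorem 1:** Apply Lemma 7 repeatedly, by induction on the finitely many distances between vertices. It shows that $d(u,v)$ is the least $\delta_9$-length of a sequence from $u$ to $v$ whose inner members lie in $Z$.

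The distances within $Z$ are therefore obtained from the affine inputs $\delta_9$ by $O(\log(p+1))$ rounds of min-plus squaring, each of depth $O(\log(p+1))$. Refining by this circuit multiplies the number of chambers by at most $2^{O(q\log^2(p+1))}n^{O(q)}$. Afterwards,

$$d(u,v)=\min\Bigl\{\delta_9(u,v),\ \min_{z,z'\in Z}\bigl[\delta_9(u,z)+d(z,z')+\delta_9(z',v)\bigr]\Bigr\}$$

is a minimum of polynomially many affine functions. One last refinement makes all distances affine.

In each final chamber, compute shortest paths of links for all pairs at the sample point. As with the standard hops, these paths remain shortest throughout the chamber. They form one route system of the list. Apart from the refinements, the work per chamber is polynomially many rational operations and sign evaluations at its sample point.

The final chambers are dense in the set of separated parameters. Every separated $\theta$ is thus a limit of points at which one listed system is shortest. A limit of free segments is free. Distances are also continuous at $\theta$: a triangulation of the layout carries it to any nearby layout by a piecewise affine homeomorphism whose distortion tends to one. That system is therefore shortest at $\theta$. □

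### 3.6 The Placement Algorithm

An optimal placement may have facilities in contact with barriers or with each other. We include such placements by shrinking the facilities.

**Theorem 2** *For simple polygonal facilities and barriers with rational data, and nonnegative weights $u_i,w_{ij},\lambda_r$, the $p$-facility placement problem can be solved exactly in time*

$$2^{O(p\log^2(p+1))}\,n^{O(p)}\,L^{O(1)}.$$

*The algorithm either reports that no placement is feasible, or returns the server coordinates and the numbers $\cos\alpha_k,\sin\alpha_k$ of an optimal placement, as algebraic numbers of degree $2^{O(p)}$.*

**Proof:** Describe each facility in a frame with its server at the origin. At each of its vertices $v$, choose a rational vector $\nu_v$ that points strictly to the inner side of both incident edges. For small $\varepsilon>0$, the points $v+\varepsilon\nu_v$ form a simple polygon in the interior of the facility. Consider the $6p$-parameter family that puts vertex $v$ of facility $k$ at

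$$X_k+\begin{pmatrix}a_k&-b_k\\ b_k&a_k\end{pmatrix}v+\begin{pmatrix}a_k'&-b_k'\\ b_k'&a_k'\end{pmatrix}\nu_v .$$

Let $\mathcal R$ be its list from Theorem 1.

We claim that $\mathcal R$ contains a shortest system for every feasible placement $\ell$. Set $(a_k,b_k)=(\cos\alpha_k,\sin\alpha_k)$ and $(a_k',b_k')=\varepsilon(a_k,b_k)$. These parameters are separated for small $\varepsilon>0$. Some $R\in\mathcal R$ is shortest along a sequence $\varepsilon\to0$, and it is free at $\ell$ by passage to the limit.

Every path that is free at $\ell$ stays free after shrinking. It can be extended to the displaced vertices by free segments of length $O(\varepsilon)$. The lengths of the routes of $R$ at $\ell$ are therefore at most the true distances, which proves the claim.

Let $f_R$ be the objective with the route lengths of $R$ in place of the distances. Let $F_R$ be the set of feasible placements at which $R$ is free. The objective is nondecreasing in every distance, so $f_R\ge f$ on $F_R$. By the claim, every feasible placement has equality for some $R$. The sets $F_R$ are compact and the functions $f_R$ are continuous. Hence, if any placement is feasible, an optimum exists and

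$$\min f=\min_{R\in\mathcal R}\ \min_{F_R}f_R .$$

To solve an inner problem, use the $4p$ variables $(X_k,a_k,b_k)$, with $a_k'=b_k'=0$. Consider the polynomials $a_k^2+b_k^2-1$, the orientation determinants, the coordinate differences, and the differences between vertex coordinates and the bounds of the floor. List their sign vectors, now allowing zeros. Each sign vector determines membership in $F_R$, and on it all route lengths are affine.

Split further by comparisons of the weighted route lengths, so that $f_R$ is affine. This gives $n^{O(p)}$ sets. On each set contained in $F_R$, use Result 3 to compute the infimum and, if it is attained, a minimizer. Return the best minimizer over all sets and all $R$. If there are no such sets, no placement is feasible. □

### 3.7 Solution Complexity Issues

The exponent of $n$ in Theorem 2 has the right order. We use the theorem of Chen, Huang, Kanj and Xia (2006): unless the Exponential Time Hypothesis fails, there is no computable $g$ such that independent sets of size $p$ in $N$-vertex graphs can be detected in time $g(p)N^{o(p)}$.

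**Theorem 3** *Unless the Exponential Time Hypothesis fails, there is no computable $g$ for which the minisum or the minimax $p$-facility placement problem can be solved in time $g(p)\,n^{o(p)}L^{O(1)}$. This holds even for identical square facilities, axis-parallel barriers that may touch, and user-user interaction only.*

**Proof:** Let $G$ have vertices $1,\ldots,N$, with $p\le N$. Take the floor $[-2,2]\times[0,4N+4]$. For each $i$ there is a room $[-1,1]\times[4i-1,4i+1]$ and an aisle of zero width along $y=4i$. The $N+1$ remaining parts of the floor are the barriers. The facilities are squares of side 2, so a feasible placement fills $p$ distinct rooms. Put users at $s_i=(-1,4i)$ and $t_i=(1,4i)$.

Passing room $i$ from $s_i$ to $t_i$ takes length $\kappa_i=2$ if the room is empty and $\kappa_i=4$ if it is filled. For $i\ne j$, a path from $s_i$ to $t_j$ must leave aisle $i$ and enter aisle $j$ at the edges of the floor. The best path that does both on the left has length $4|i-j|+2+\kappa_j$. The best one that does both on the right has length $4|i-j|+2+\kappa_i$. A path that reaches both edges has length at least $4|i-j|+6$. Thus

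$$d(s_i,t_j)=4|i-j|+\begin{cases}6&\text{if rooms } i \text{ and } j \text{ are both filled},\\ 4&\text{otherwise.}\end{cases}$$

For each edge $ij$ of $G$ with $i<j$, give the pair $(s_i,t_j)$ the weight $1/(4|i-j|+4)$. Give all other costs weight zero. Every edge then costs at least 1, and all edges cost exactly 1 if and only if the filled rooms form an independent set. Either objective detects this, and $n=O(N)$. □

The dependence on $p$ in Theorem 1 is also necessary.

**Theorem 4** *For arbitrarily large $p$ there are one-parameter families of $p$ translating rectangles, with $n=p^{O(1)}$, for which every list as in Theorem 1 has $2^{\Omega(\log^2p)}$ members.*

**Proof:** Gajjar and Radhakrishnan ([12], Theorem 1) construct planar acyclic networks with $N$ nodes and affine arc costs $g_e(\theta)$, in which the least cost from a node $s$ to a node $t$ has $N^{\Omega(\log N)}$ pieces. We may take the network to be simple and connected. Restrict $\theta$ to a bounded open interval that contains all breakpoints.

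Number the nodes in topological order, and give the arc $e=(i,j)$ the undirected length $j-i+\varepsilon g_e(\theta)$. For small $\varepsilon$, shortest paths from $s$ to $t$ use arcs only in the forward direction, so the pieces are preserved. Add a new outer triangle and further edges, all of length $2N$, to obtain a triangulation.

Draw this graph with straight edges on a grid of side $O(N)$ [8], scaled so that every edge is shorter than $1/2$. The midpoints of the edges have disjoint neighborhoods of size $N^{-O(1)}$ that meet no other edge. In the neighborhood on each original edge, insert a square room of side $\rho$, entered at the midpoints of its vertical sides.

Inside the room put a narrow rectangle that extends from $\rho/3$ below the entrances to $\rho/6$ above them, translated upward by $\varepsilon g_e(\theta)/2$. Passing the room takes length $4\rho/3+\varepsilon g_e(\theta)$. Bring every edge to its prescribed length by a zigzag with $N^{O(1)}$ bends in its neighborhood. Make the bounded faces, other than the rooms, into barriers, and put users at $s$ and $t$.

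The unbounded face can be reached only along long edges. Hence $d(s,t)$ has $N^{\Omega(\log N)}$ pieces, while $p=\Theta(N)$ and $n=N^{O(1)}$. The length of a single route has only $O(n^2)$ affine pieces, so $2^{\Omega(\log^2p)}$ routes are needed. □

## 4 Conclusion

We have shown that any fixed number of polygonal facilities can be located and oriented exactly, in polynomial time, among polygonal barriers to rectilinear travel. The result covers the minisum, minimax and nonnegative ordered median objectives, with interaction among all users and servers. The exponent of $n$ is linear in the number of facilities, and under the Exponential Time Hypothesis it cannot be sublinear.

The underlying list of route systems does not depend on the weights or on the objective. It is short for two reasons. Distances between boundary vertices of the cut-open plane have circuits of logarithmic depth, and the remaining routes can be assembled through $O(p^6)$ vertices.

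The constants in our exponents are large, and the algorithm is not meant for direct implementation. The proofs also need link lengths that are piecewise affine in the parameters. They do not cover curved boundaries or Euclidean travel, and we leave those cases open.

## References

[1] Barth, F., Funke, S., and Proissl, C., "An Upper Bound on the Number of Extreme Shortest Paths in Arbitrary Dimensions," *European Symposium on Algorithms*, 2022.

[2] Basu, S., Pollack, R., and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin, 2006.

[3] Batta, R., Ghose, A., and Palekar, U.S., "Locating Facilities on the Manhattan Metric with Arbitrarily Shaped Barriers and Convex Forbidden Regions," *Transportation Science*, **23**, 26-36, 1989.

[4] Carstensen, P.J., *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

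[5] Chen, J., Huang, X., Kanj, I.A., and Xia, G., "Strong Computational Lower Bounds via Parameterized Complexity," *Journal of Computer and System Sciences*, **72**, 1346-1367, 2006.

[6] Date, K. and Nagi, R., "Optimal Placement of Multiple Finite-Size Rectangular Facilities in an Existing Layout," *International Journal of Production Research*, **62**, 7-23, 2024a.

[7] Date, K. and Nagi, R., "Optimal and Heuristic Solutions for Placing Multiple Finite-Size Rectangular Facilities in an Existing Layout," *International Journal of Production Research*, **62**, 24-44, 2024b.

[8] de Fraysseix, H., Pach, J., and Pollack, R., "How to Draw a Planar Graph on a Grid," *Combinatorica*, **10**, 41-51, 1990.

[9] Edmonds, J., "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 69-87, 1970.

[10] Erickson, J. and Har-Peled, S., "Optimally Cutting a Surface into a Disk," *Discrete & Computational Geometry*, **31**, 37-59, 2004.

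[11] Fakcharoenphol, J. and Rao, S., "Planar Graphs, Negative Weight Edges, Shortest Paths, and Near Linear Time," *Journal of Computer and System Sciences*, **72**, 868-889, 2006.

[12] Gajjar, K. and Radhakrishnan, J., "Parametric Shortest Paths in Planar Graphs," *IEEE Symposium on Foundations of Computer Science*, 2019; arXiv:1811.05115.

[13] Goujon, A., Etemadi, A., and Unser, M., "On the Number of Regions of Piecewise Linear Neural Networks," arXiv:2206.08615, 2022.

[14] Gusfield, D., *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[15] Larson, R.C. and Li, V.O.K., "Finding Minimum Rectilinear Distance Paths in the Presence of Barriers," *Networks*, **11**, 285-304, 1981.

[16] Larson, R.C. and Sadiq, G., "Facility Locations with the Manhattan Metric in the Presence of Barriers to Travel," *Operations Research*, **31**, 652-669, 1983.

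[17] Matoušek, J., *Lectures on Discrete Geometry*, Springer, New York, 2002.

[18] Nickel, S. and Puerto, J., *Location Theory: A Unified Approach*, Springer, Berlin, 2005.

[19] Sarkar, A., Batta, R., and Nagi, R., "Placing a Finite Size Facility with a Center Objective on a Rectangular Plane with Barriers," *European Journal of Operational Research*, **179**, 1160-1176, 2007.

[20] Savaş, S., Batta, R., and Nagi, R., "Finite-Size Facility Placement in the Presence of Barriers to Rectilinear Travel," *Operations Research*, **50**, 1018-1031, 2002.
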